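# Long-Run Optimal Preconditioning for Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang and Xiao derive Muon and ASGO from an ideal preconditioner that knows the solution and minimizes the expected error after one step. We ask whether it stays optimal over many steps, and how much any preconditioner can gain from knowing the solution. For a linear equation in an $m\times n$ matrix with Gaussian noise and $m\le n$, we show that the least cumulative squared residual over $T$ steps is $(\kappa+o(1))\log T$. Here $\kappa=m(n-m-1)$ if $n\ge 2m+1$, $\kappa=(n-1)^2/4$ if $3\le n\le 2m+1$, and $\kappa=0$ if $n\le2$. The one-step rule has the strictly larger constant $mn^2/(m+n+1)$, and the statistical limit without knowledge of the solution is $mn$. Our lower bound is uniform in time and extends to nonlinear equations. For $n\ge3$, it is matched by discounting the noise part of the second moment in the one-step formula.

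## 1 Introduction

Suppose that we seek a root $X_*$ of a map $M:\mathbf R^{m\times n}\to\mathbf R^{m\times n}$, where $m\le n$. At each iterate $X_t$ we observe only a random matrix $G_t$ with conditional mean $M_t=M(X_t)$. A preconditioned form of the Robbins–Monro method [3] is

$$X_{t+1}=X_t-P_tG_t,\qquad P_t\in\mathbf R^{m\times m}.\tag{1}$$

Jiang and Xiao [1] call $P_t$ a *fused* preconditioner. Write $\Delta_t=X_t-X_*$, and let $\mathbf E_t$ denote expectation given the past. They show that $\mathbf E_t\|\Delta_{t+1}\|_F^2$ is minimized by

$$P_t^\star=\Delta_tM_t^TW_t^{-1},\qquad W_t=\mathbf E_t[G_tG_t^T].\tag{2}$$

They then obtain Muon and ASGO by approximating (2), and Adam by approximating its elementwise counterpart (see also [2]).

Their convergence theory concerns the approximations, and leaves two questions about the ideal itself. First, $P_t^\star$ looks only one step ahead. What is the best preconditioner over a long run? Second, statistical lower bounds do not apply to a rule that knows $X_*$. Does anything limit its speed?

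### 1.1 The long-run problem

We use the following noise model throughout.

**Assumption 1** (Gaussian noise). *We have $G_t=M_t+C^{1/2}Z_t$, where $C\in\mathbf R^{m\times m}$ is positive definite. The matrix $Z_t$ has independent $N(0,1)$ entries. For a filtration $(\mathcal F_t)$, it is $\mathcal F_{t+1}$-measurable and independent of $\mathcal F_t$. The initial error $\Delta_0$ is deterministic and has rank $m$.*

A *policy* is any sequence of $\mathcal F_t$-measurable matrices $P_t$. It may use $X_*$, $M$, $C$ and the whole past, and it need not be symmetric, positive or bounded. Its *cost* is

$$J_T=\sum_{t=0}^{T-1}\|D_t\|_F^2,\qquad D_t=C^{-1/2}M_t,$$

the cumulative squared residual in units of the noise. Cumulative squared error is the classical cost criterion of Lai and Robbins [4].

Our lower bound allows nonlinear $M$. For the matching upper bound, we use the model in which a fused preconditioner can represent Newton's method.

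**Assumption 2** (Linear equation). *$M(X)=H(X-X_*)$ for an invertible $H\in\mathbf R^{m\times m}$.*

The gradient of a least-squares loss with $m$ inputs and $n$ outputs has this form. Under both assumptions, (1) becomes

$$D_{t+1}=D_t-K_t(D_t+Z_t),\qquad K_t=C^{-1/2}HP_tC^{1/2},\tag{3}$$

and $K_t$ ranges over all $m\times m$ matrices. The rule (2) also minimizes $\mathbf E_t\|D_{t+1}\|_F^2$, so it is the greedy policy for $J_T$. If $H=C=I$, then $J_T=\sum_{t<T}\|X_t-X_*\|_F^2$.

A natural baseline is the stochastic Newton method $P_t=H^{-1}/(t+1)$. It gives $D_t=-t^{-1}\sum_{j<t}Z_j$, so $\mathbf EJ_T\sim mn\log T$. No method ignorant of $X_*$ does better uniformly in $X_*$. Indeed, each observation is equivalent to $C^{-1/2}HX_*-Z_t$, and under a standard Gaussian prior on $C^{-1/2}HX_*$ the Bayes risk after $t$ observations is $mn/(t+1)$.

### 1.2 Main result

Define

$$\kappa(m,n)=\begin{cases}m(n-m-1),& n\ge 2m+1,\\ (n-1)^2/4,& 3\le n\le 2m+1,\\ 0,& n\le 2.\end{cases}$$

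Since $W_t=M_tM_t^T+nC$, the rule (2) is the case $k=n$ of the family

$$P_t^{(k)}=\Delta_tM_t^T\bigl(M_tM_t^T+kC\bigr)^{-1}.\tag{4}$$

Choosing $k<n$ discounts the noise power by the factor $k/n$.

**Theorem 1.1** (Optimal long-run cost). *Suppose Assumptions 1 and 2 hold.*

*(a) With the infimum taken over all policies,*

$$\lim_{T\to\infty}\frac{\inf\mathbf EJ_T}{\log T}=\kappa(m,n).$$

*(b) Every policy satisfies $\liminf_T J_T/\log T\ge\kappa(m,n)$ almost surely. For each $\epsilon>0$, some policy satisfies $\limsup_T J_T/\log T\le\kappa(m,n)+\epsilon$ almost surely. If $n>2m+1$, the policy (4) with $k=n-m-1$ achieves $\epsilon=0$.*

*(c) The one-step optimal policy (2) satisfies $J_T/\log T\to mn^2/(m+n+1)$ almost surely.*

The table compares the three coefficients of $\log T$.

| Policy | General $m\le n$ | $m=1$, $n\ge3$ | $m=n\to\infty$ |
|---|---|---|---|
| Newton (does not know $X_*$) | $mn$ | $n$ | $n^2$ |
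| One-step optimal | $mn^2/(m+n+1)$ | $n^2/(n+2)$ | $\sim n^2/2$ |
| Long-run optimal | $\kappa(m,n)$ | $n-2$ | $\sim n^2/4$ |

The one-step rule is therefore never optimal, although for $n\ge3$ it loses less than a factor of four. For large square matrices, knowing the solution is worth asymptotically a factor of four, and the one-step rule gains a factor of two. The optimal cost also saturates: beyond $(n-1)/2$ rows, further rows add nothing to its leading term.

### 1.3 Outline

Section 2 proves the lower bound. Section 3 computes the exact cost of (4) and proves Theorem 1.1. Section 4 shows that the answer changes if only the final iterate counts, or if the preconditioner is elementwise. Section 5 discusses related work and limitations.

## 2 A lower bound for all fused preconditioners

In this section $n\ge3$, and we do not use Assumption 2. Set

$$r=\min\{m,(n-1)/2\},\qquad k_*=n-1-r,$$

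so that $\kappa(m,n)=rk_*$. Let $d_j(\Delta)$ be the Gram determinant of the first $j$ rows of $\Delta$. Our potential is

$$\Psi(\Delta)=\tfrac12\log d_{\lfloor r\rfloor}(\Delta)+\tfrac12\log d_{\lceil r\rceil}(\Delta).$$

Hadamard's inequality gives $\Psi(\Delta)\le r\log\|\Delta\|_F^2$.

**Theorem 2.1** (The cost of accuracy). *Suppose Assumption 1 holds, with $M$ any measurable map. Fix a policy, $\theta\in(0,k_*/2)$ and $\eta\in(0,1)$. With probability at least $1-\eta$, for all $T\ge0$,*

$$J_T\ge(k_*-2\theta)\left(r\log\frac1{\|\Delta_T\|_F^2}+\Psi(\Delta_0)-\frac1\theta\log\frac1\eta\right).\tag{5}$$

*Suppose also that $\|C^{-1/2}M(X)\|_F\ge\mu\|X-X_*\|_F$ for some $\mu>0$ and all $X$. Then on the same event,*

$$J_T\ge b\log(1+cT/b),\qquad b=r(k_*-2\theta),\tag{6}$$

*where $c>0$ depends on neither the policy nor $T$.*

The extra hypothesis follows from Assumption 2. It also follows, with a rescaled constant, from the classical aiming condition $\langle M(X),X-X_*\rangle\ge\mu\|X-X_*\|_F^2$ recalled in [1].

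The proof rests on a one-step inequality that holds however large the preconditioner is.

**Lemma 2.1.** *Let $\Psi(\Delta)>-\infty$ and $0<\theta<k_*/2$, and let $Z$ be a standard Gaussian matrix. For all $P\in\mathbf R^{m\times m}$ and $D\in\mathbf R^{m\times n}$,*

$$\mathbf E\,e^{-\theta\Psi(\Delta-P(D+Z))}\le\exp\left(-\theta\Psi(\Delta)+\frac{\theta\|D\|_F^2}{k_*-2\theta}\right).$$

*Proof.* Let $B_s$ be an $m\times n$ Brownian motion and put $\Delta(s)=\Delta-P(sD+B_s)$ for $0\le s\le1$. We apply Itô's formula while $\Psi(\Delta(s))$ is finite.

Let $\ell=\lceil r\rceil$. By Gram–Schmidt, the first $\ell$ rows of $\Delta(s)$ equal $LV$, where $L$ is invertible and lower triangular and $V$ has orthonormal rows. Write the first $\ell$ rows of $P$ as $LQ$. Let $q_i^T$ be the rows of $Q$, and let $Q_j$ and $V_j$ consist of the first $j$ rows of $Q$ and $V$.

Since $L$ is triangular, for $j\le\ell$ and small $E$ we have

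$$\begin{aligned}
\log\frac{d_j(\Delta(s)-PE)}{d_j(\Delta(s))}
&=\log\det\bigl[(V_j-Q_jE)(V_j-Q_jE)^T\bigr]\\
&=-2\langle Q_j^TV_j,E\rangle+\|Q_jE\|_F^2-\tfrac12\|R+R^T\|_F^2+O(\|E\|_F^3),
\end{aligned}$$

where $R=Q_jEV_j^T$. For standard Gaussian $E$,

$$\mathbf E\|Q_jE\|_F^2=n\|Q_j\|_F^2,\qquad \mathbf E\|R\|_F^2=j\|Q_j\|_F^2,\qquad \mathbf E\operatorname{Tr}(R^2)=\|Q_j\|_F^2.$$

It follows that

$$d\log d_j=-2\langle Q_j^TV_j,\,D\,ds+dB_s\rangle+(n-j-1)\|Q_j\|_F^2\,ds.\tag{7}$$

Averaging (7) over $j=\lfloor r\rfloor$ and $j=\lceil r\rceil$ gives

$$d\Psi=-2\langle U,\,D\,ds+dB_s\rangle+h\,ds.$$

We claim that $h\ge k_*\|U\|_F^2$. If $r$ is an integer, this is an equality. Otherwise $n$ is even, $\ell=n/2$ and $k_*=(n-1)/2$. In that case

$$\|U\|_F^2=\sum_{i<\ell}\|q_i\|^2+\tfrac14\|q_\ell\|^2,\qquad h=k_*\sum_{i<\ell}\|q_i\|^2+\tfrac{n-2}4\|q_\ell\|^2,$$

and the claim follows from $n-2\ge k_*$.

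The drift of $e^{-\theta\Psi}$, divided by $e^{-\theta\Psi}$, is therefore

$$2\theta\langle U,D\rangle-\theta h+2\theta^2\|U\|_F^2\le\theta\bigl(2\langle U,D\rangle-(k_*-2\theta)\|U\|_F^2\bigr)\le\gamma,$$

where $\gamma=\theta\|D\|_F^2/(k_*-2\theta)$.

Stop the process when $\Psi$ first falls to a level $-u<\Psi(\Delta)$. The stopped version of $e^{-\theta\Psi(\Delta(s))-\gamma s}$ is a positive supermartingale. Hence the probability of stopping by time 1 is $O(e^{-\theta u})$. Letting $u\to\infty$ and using Fatou's lemma proves the result. ∎

**Remark 2.1.** The coefficient $n-j-1$ in (7) is the shrinkage constant of Efron and Morris [5]. The same calculation underlies the superharmonicity of $d_j^{-(n-j-1)/2}$, proved by Matsuda and Komaki [6] and strengthened by Matsuda and Strawderman [7]. We apply it to only part of the rows. Mixing two adjacent determinants is what gives the sharp constant when $r$ is not an integer.

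*Proof of Theorem 2.1.* We have $\Delta_{t+1}=\Delta_t-P_tC^{1/2}(D_t+Z_t)$. By Lemma 2.1, the process

$$\exp\bigl(-\theta\Psi(\Delta_t)-\theta J_t/(k_*-2\theta)\bigr)$$

is a positive supermartingale. By the maximal inequality, with probability at least $1-\eta$ it never exceeds $1/\eta$ times its initial value. Taking logarithms and using Hadamard's inequality gives (5).

Under the extra hypothesis, rearranging (5) gives

$$J_{t+1}-J_t\ge\mu^2\|\Delta_t\|_F^2\ge c\,e^{-J_t/b},\qquad c=\mu^2e^{\Psi(\Delta_0)/r}\eta^{1/(r\theta)}.$$

By convexity of the exponential,

$$J_{t+1}-J_t\ge c\,e^{-J_t/b}\quad\Longrightarrow\quad e^{J_{t+1}/b}\ge e^{J_t/b}+c/b.\tag{8}$$

Summing over $t<T$ proves (6). ∎

## 3 Exact cost of the discounted preconditioners

We now impose Assumptions 1 and 2 and study the family (4). Let $n'=n-1$ if $n\ge3$, and $n'=n$ if $n\le2$.

**Theorem 3.1** (Exact cost). *Let $k>n'/2$. The policy $P_t^{(k)}$ satisfies*

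$$\frac{J_T}{\log T}\to g(k):=\frac{mk^2}{2k-n+m+1}\qquad\text{almost surely}.\tag{9}$$

*If $2k$ is an integer, then also*

$$\frac1{\log T}\sum_{t<T}P_t^{(k)}\to\frac{k}{2k-n+m+1}\,H^{-1}\qquad\text{almost surely}.\tag{10}$$

Equation (10) shows how the one-step rule falls short. On average it takes the fraction $n/(m+n+1)$ of the Newton gain $H^{-1}/t$. When $n>2m+1$, the optimal choice $k=n-m-1$ takes exactly the Newton gain. We prove (9) here and (10) in Appendix A.

Put $A_t=D_tD_t^T$. The policy (4) corresponds to $K_t=A_t(A_t+kI)^{-1}$, so

$$D_{t+1}=(A_t+kI)^{-1}(kD_t-A_tZ_t).\tag{11}$$

If $A_t$ is invertible, then $D_{t+1}$ has a conditional density. Thus every $A_t$ is invertible almost surely.

We use two standard martingale facts [11, Chapter 2]. Let $\xi_t$ be $\mathcal F_{t+1}$-measurable.

- **(F1)** If $\xi_t\ge0$, then $\sum\xi_t<\infty$ almost surely on the event $\{\sum\mathbf E_t\xi_t<\infty\}$.
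- **(F2)** If $\mathbf E_t\xi_t=0$ and $\mathbf E_t\xi_t^2<\infty$, then $\sum_{j<t}\xi_j=o\bigl(\sum_{j<t}\mathbf E_j\xi_j^2\bigr)+O(1)$ almost surely.

### 3.1 Stability in the nuclear norm

From (11),

$$\mathbf E_tA_{t+1}=A_t-(A_t+kI)^{-2}\bigl(A_t^3+(2k-n)A_t^2\bigr).$$

For nearly square matrices we need $k<n/2$. In that range, every step near the solution *increases* the expected squared residual, so the Frobenius norm cannot prove convergence. The nuclear norm $\|\cdot\|_{\rm tr}$ works down to the required threshold.

**Lemma 3.1.** *If $k>n'/2$, then $\sum_t\|D_t\|_F^3<\infty$ almost surely.*

*Proof.* We first show that, for a unit vector $v\in\mathbf R^n$ and a standard Gaussian $z$,

$$\mathbf E\|kv-\sigma z\|\le k+\frac{n'\sigma^2}{2k}.\tag{12}$$

For $n\le2$, this follows from the bound $(k^2+n\sigma^2)^{1/2}$. For $n\ge3$, Itô's formula for a Brownian motion $B_s$ in $\mathbf R^n$ gives

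$$\mathbf E\|kv-\sigma z\|=k+\frac{n-1}2\int_0^{\sigma^2}\mathbf E\|kv+B_s\|^{-1}ds.$$

The integrand is at most $1/k$, because $\|x\|^{-1}$ is superharmonic. This proves (12).

Now take an SVD $D_t=\sum_{i=1}^m\sigma_iu_iv_i^T$. By (11),

$$D_{t+1}=\sum_{i=1}^m\frac{\sigma_i}{\sigma_i^2+k}\,u_i\bigl(kv_i-\sigma_iZ_t^Tu_i\bigr)^T.$$

The triangle inequality and (12) give

$$\mathbf E_t\|D_{t+1}\|_{\rm tr}\le\|D_t\|_{\rm tr}-\Bigl(1-\frac{n'}{2k}\Bigr)\sum_{i=1}^m\frac{\sigma_i^3}{\sigma_i^2+k}.$$

Taking expectations and summing shows that the last sum is almost surely summable over $t$. Hence all singular values tend to zero, and their cubes are summable. ∎

### 3.2 The inverse Gram matrix

We use the notation

$$Y_t=A_t^{-1},\qquad a_t=\operatorname{Tr}A_t,\qquad y_t=\operatorname{Tr}Y_t,\qquad s_t=J_t/k^2,$$

and the constants

$$N=2k-n+m+2,\qquad\beta=\frac m{N-1}.$$

Since $2k>n-1$, we have $N>m+1$ and $0<\beta<1$. The claim (9) is that $s_t\sim\beta\log t$.

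Let $\varepsilon_t=\|D_t\|_F(1+\|Z_t\|_F)$. By Lemma 3.1 and (F1), $\sum\varepsilon_t^3<\infty$ almost surely. The expansions below hold once $\varepsilon_t$ is below a fixed constant, and hence for all large $t$. Their error constants depend only on $m$, $n$ and $k$, and not on the condition number of $A_t$.

Drop the index $t$ and write $D=A^{1/2}V$, where $VV^T=I$. Then

$$D_{t+1}=A^{1/2}(V-E),\qquad E=(A+kI)^{-1}(AV+A^{1/2}Z).$$

Here $E=k^{-1}(AV+A^{1/2}Z)+O(\varepsilon^3)$. The matrix $\Gamma=ZV^T$ is conditionally an $m\times m$ standard Gaussian. Multiplying out gives

$$A_{t+1}=A^{1/2}\bigl(I-F_1-F_2+O(\varepsilon^3)\bigr)A^{1/2},\tag{13}$$

where

$$F_1=\frac{A^{1/2}\Gamma+\Gamma^TA^{1/2}}k,\qquad F_2=\frac{2A}k-\frac{A^{1/2}ZZ^TA^{1/2}}{k^2}.$$

Inverting (13), we get

$$Y_{t+1}=Y^{1/2}\bigl(I+F_1+F_2+F_1^2+O(\varepsilon^3)\bigr)Y^{1/2}.\tag{14}$$

For a fixed matrix $B$, we have $\mathbf E[\Gamma B\Gamma]=B^T$ and $\mathbf E[\Gamma^TB\Gamma]=\mathbf E[\Gamma B\Gamma^T]=(\operatorname{Tr}B)I$. Therefore

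$$\mathbf E_tF_1=0,\qquad\mathbf E_tF_2=\frac{(2k-n)A}{k^2},\qquad\mathbf E_tF_1^2=\frac{(m+2)A+aI}{k^2}.\tag{15}$$

The next lemma lets us replace the terms of these expansions by their means.

**Lemma 3.2.** *Let $\chi_t$ be a linear combination of entries of $F_1$, entries of $F_2$, and products of two entries of $F_1$, with uniformly bounded $\mathcal F_t$-measurable coefficients. If $\xi_t=\chi_t+O(\varepsilon_t^3)$ for all large $t$, then almost surely*

$$\sum_{j<t}\xi_j=\sum_{j<t}\mathbf E_j\chi_j+o(s_t)+O(1).$$

*Proof.* The remainders are summable. Also $\mathbf E_t\chi_t^2=O(a_t+a_t^2)$, while $a_t\to0$ and $\sum_{j<t}a_j=k^2s_t$. Apply (F2) to $\chi_t-\mathbf E_t\chi_t$. ∎

*Proof of (9).* By (13),

$$\log\det Y_{t+1}-\log\det Y_t=\operatorname{Tr}\bigl(F_1+F_2+\tfrac12F_1^2\bigr)+O(\varepsilon_t^3).$$

By (15), the trace has conditional mean $(N-1)a_t/k^2$. Lemma 3.2 gives

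$$\tfrac1m\log\det Y_t=s_t/\beta+o(s_t)+O(1).\tag{16}$$

The left side diverges because $A_t\to0$. Hence $s_t\to\infty$.

We first bound $s_t$ from below. The arithmetic–geometric mean inequality and (16) give

$$k^2(s_{t+1}-s_t)=a_t\ge m(\det Y_t)^{-1/m}=e^{-(1/\beta+o(1))s_t}.$$

Applying (8) to $s_t$, with any $b\in(0,\beta)$ and all large $t$, yields

$$s_t\ge(\beta-o(1))\log t.\tag{17}$$

For the upper bound we follow the trace of $Y_t$. By (14),

$$y_{t+1}/y_t-1=\operatorname{Tr}\bigl((Y_t/y_t)(F_1+F_2+F_1^2)\bigr)+O(\varepsilon_t^3).$$

The matrix $Y_t/y_t$ is bounded. By (15), the trace has conditional mean $a_t/k^2+c_1/y_t$, where $c_1=mN/k^2$. Thus Lemma 3.2 gives

$$\rho_t:=\sum_{j<t}\Bigl(\frac{y_{j+1}}{y_j}-1-\frac{c_1}{y_j}\Bigr)=(1+o(1))s_t.$$

Set $w_t=y_te^{-\rho_t}$. Since $\log x\le x-1$ and $y_t\to\infty$, for all large $t$ we have

$$w_{t+1}\le w_te^{c_1/y_t}\le w_t+2c_1e^{-\rho_t}.$$

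By (17), $e^{-\rho_t}\le t^{-\beta+o(1)}$. As $\beta<1$, summing gives $w_t\le t^{1-\beta+o(1)}$.

On the other hand, $y_t\ge m(\det Y_t)^{1/m}$, so (16) implies $\log y_t\ge(1/\beta+o(1))s_t$. Therefore

$$(1/\beta-1+o(1))s_t\le\log w_t\le(1-\beta+o(1))\log t.$$

This gives $s_t\le(\beta+o(1))\log t$. Together with (17) and the two bounds on $y_t$, we conclude that

$$s_t\sim\beta\log t,\qquad\log y_t\sim\log t.\tag{18}$$

The first relation is (9). ∎

### 3.3 Proof of the main theorem

*Proof of Theorem 1.1.* Part (c) is (9) with $k=n$.

The lower bounds in (a) and (b) are trivial for $n\le2$. For $n\ge3$, inequality (6) holds with probability at least $1-\eta$. In particular, $\mathbf EJ_T\ge(1-\eta)b\log(1+cT/b)$ for every policy. Let $T\to\infty$, and then $\eta,\theta\to0$.

For the upper bound in (b), there are three cases.

- If $n>2m+1$, then $k=n-m-1$ exceeds $(n-1)/2$, and $g(k)=m(n-m-1)$.
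- If $3\le n\le2m+1$, then $g(k)\to(n-1)^2/4$ as $k\downarrow(n-1)/2$.
- If $n\le2$, Appendix B gives policies with arbitrarily small constants.

It remains to pass to expectations. Each of these policies satisfies $\|D_{t+1}\|_F\le c_2+\|Z_t\|_F$ for some constant $c_2$. For (11), one can take $c_2=\sqrt{mk}/2$.

Fix $\kappa'>\kappa(m,n)$, and choose one of these policies with $\limsup J_T/\log T<\kappa'$ almost surely. For $u>0$, let $\tau$ be the first $t$ such that

$$J_{t+1}>\kappa'\log(t+1)+u.$$

This is a stopping time, and $p=\Pr(\tau<\infty)$ tends to zero as $u\to\infty$. From time $\tau$ on, switch to $P_t=H^{-1}/(t-\tau+1)$. Then

$$\mathbf EJ_T\le\kappa'\log T+u+\mathbf E\bigl[\mathbf 1_{\{\tau<T\}}\|D_\tau\|_F^2\bigr]+p\,mn(1+\log T).$$

On $\{\tau<T\}$ we have

$$\|D_\tau\|_F^2\le\|D_0\|_F^2+\bigl(c_2+\max_{t<T}\|Z_t\|_F\bigr)^2.$$

By Gaussian tail bounds, the right side has $L^2$ norm $O(\log T)$. The Cauchy–Schwarz inequality now gives $\limsup\mathbf EJ_T/\log T\le\kappa'+O(\sqrt p)$. Letting $u\to\infty$ and $\kappa'\downarrow\kappa(m,n)$ proves (a). ∎

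**Remark 3.1.** Theorem 1.1 holds for any shape and any $\Delta_0\ne0$, with $m$ replaced by the rank of $\Delta_0$. The lower bound uses only $\lceil r\rceil$ independent rows, and (11) stays in the column space of $D_0$. In particular, for full-rank $\Delta_0$ and $m>n\ge3$, the optimal constant is $(n-1)^2/4$ however large $m$ is.

## 4 Other criteria and other preconditioners

Theorem 1.1 shows that, for $n\ge3$, knowing $X_*$ gives a bounded advantage. This depends both on charging for every iterate and on using a fused preconditioner.

### 4.1 The final iterate

If only the last iterate counts, the factor $m$ in the Newton risk $mn/T$ disappears.

**Theorem 4.1.** *Suppose Assumptions 1 and 2 hold and $n\ge5$. With the infimum taken over all policies,*

$$\frac{n-4}{T+(n-4)\|D_0\|_F^{-2}}\le\inf\mathbf E\|D_T\|_F^2\le\frac{n+o(1)}T.$$

*Proof.* For the lower bound, condition on $\mathcal F_t$ in (3) and put $D'=(I-K)D$. For $\epsilon>0$ and a matrix Brownian motion $B_s$, let

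$$\varphi(s)=\mathbf E\bigl(\epsilon+\|D'-KB_s\|_F^2\bigr)^{-1}.$$

The Itô drift of $f(X)=(\epsilon+\|X\|_F^2)^{-1}$ along this path is

$$-n\|K\|_F^2f^2+4\|K^TX\|_F^2f^3\le-(n-4)\|K\|_F^2f^2.$$

By Jensen's inequality, $\varphi'\le-(n-4)\|K\|_F^2\varphi^2$. Hence $1/\varphi(1)\ge\|D'\|_F^2+(n-4)\|K\|_F^2$.

Since $1\le\|D'\|_F/\|D\|_F+\|K\|_F$, the Cauchy–Schwarz inequality gives

$$1\le\bigl(\|D'\|_F^2+(n-4)\|K\|_F^2\bigr)\Bigl(\|D\|_F^{-2}+\frac1{n-4}\Bigr).$$

Letting $\epsilon\to0$, we obtain $\mathbf E_t\|D_{t+1}\|_F^{-2}\le\|D_t\|_F^{-2}+1/(n-4)$. Sum over $t$ and apply Jensen's inequality.

For the upper bound, let $x^T$ and $z^T$ be the first rows of $D_t$ and $Z_t$, and let $R$ contain the other rows of $D_t$. Alternate between two steps of the form (3):

$$x\leftarrow x-(x+z)=-z,\qquad\qquad R\leftarrow R-\frac{Rx}{\|x\|^2+n}(x+z)^T.$$

The first makes $x$ a standard Gaussian independent of $R$. The second is a noisy randomized Kaczmarz step [18], and lowers the conditional mean of $\|R\|_F^2$ by $\|Rx\|^2/(\|x\|^2+n)$. Each pair of steps therefore multiplies $\mathbf E\|R\|_F^2$ by

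$$1-\frac1n\,\mathbf E\frac{\|x\|^2}{\|x\|^2+n}<1.$$

After $T_0=O(\log T)$ steps, $\mathbf E\|R\|_F^2\le T^{-2}$. Now freeze $R$ and apply the gains $1,\frac12,\frac13,\dots$ to the first row. Its final risk is $n/(T-T_0)$. ∎

### 4.2 Elementwise preconditioning

Consider the update $X_{t+1}=X_t-P_t\odot G_t$, from which Adam is derived in [1]. If $H$ and $C$ are diagonal, the one-step optimal rule is $mn$ copies of the scalar case, and its cost is asymptotic to $\frac13mn\log T$. The long-run problem, however, is degenerate.

**Theorem 4.2.** *Under Assumption 1, for every $M$, including $M\equiv0$, some elementwise policy satisfies $\limsup_t t^{-1}\log\|\Delta_t\|_F\le-5/64$ almost surely.*

*Proof.* Fix an entry. Let $x$ be its error and $h+\sigma z$ its observation, where $z\sim N(0,1)$. Choose $e\in\{\pm1\}$ with $eh=|h|$, and use the gain $ex/(2\sigma+|h|)$. The next error $x^+$ satisfies

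$$|x^+|=|x|\,\frac{|2\sigma-e\sigma z|}{2\sigma+|h|}\le|x|\,|1-ez/2|.$$

The successive variables $ez$ are independent standard Gaussians. By symmetry and $\log|u|\le(u^2-1)/2$,

$$\mathbf E\log|1-z/2|=\tfrac12\mathbf E\log|1-z^2/4|\le\tfrac14\bigl(-\tfrac12+\tfrac3{16}\bigr)=-\tfrac5{64}.$$

The strong law of large numbers finishes the proof. ∎

Contraction by zero-mean multiplicative noise is a known effect in control theory; see Ranade and Sahai [12]. Theorem 2.1 rules out convergence by noise alone for fused preconditioners with $n\ge3$.

## 5 Conclusion and discussion

We solved, to leading order, the long-run version of the problem that defines the optimal fused preconditioner. For $n\ge3$, the one-step rule of [1] has the right form but gives the noise too much weight. The optimal weight is $\max\{n-m-1,(n-1)/2\}$ in place of $n$, approached from above when $n\le2m+1$.

Equation (10) also identifies what is lost in approximating that rule. Its long-run average is a multiple of $H^{-1}$ and does not involve $C$. The ASGO preconditioner $W_t^{-1/2}$ instead tends to $(nC)^{-1/2}$ whenever $X_t\to X_*$, which does not involve $H$.

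Information-theoretic lower bounds for stochastic optimization [13, 14] work by hiding the solution, so they say nothing about (2). The closest bound we know is that of Nguyen, Nguyen and van Dijk [15]. They let step sizes use the exact gradient and the expected squared error, and obtain a bound within a factor of 32 on a constructed family of problems. Vary et al. [16] give lower bounds for a fixed preconditioner with decaying step sizes. An and Huo [17] study when a changing preconditioner preserves the Polyak–Ruppert limit. Theorem 2.1 covers every predictable matrix gain, including those that know $X_*$, and its constant is sharp on every instance of Assumption 2.

The one-step gain is a Kalman gain, with the columns of $\Delta_t$ acting as an ensemble. Recursions of the form (11) are therefore familiar from ensemble Kalman methods with perturbed observations. Blömker et al. [8] prove $O(1/t)$ mean-square collapse in continuous time, and Del Moral, Nasri and Rémillard [9] analyze the discrete filter through noncentral Wishart matrices. Section 3.2 is guided by the Wishart process of Bru [10]. The main contribution here is the optimization over all gains: the lower bound, its saturation at $(n-1)/2$ rows, and the stability of the gains that match it.

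The results have the following limitations.

- The upper bound needs Assumption 2. For a general Jacobian, Theorem 2.1 still applies, but we do not know the optimal constant.
- Gaussian noise is used to control arbitrarily large preconditioners in Lemma 2.1, and to reach the threshold $(n-1)/2$ in Lemma 3.1.
- As in the derivation of (2), the preconditioner is chosen before $G_t$ is seen and multiplies $G_t$ alone. Momentum, weight decay and orthogonalization of the current gradient are outside this model.

## Appendix A: The average preconditioner

*Proof of (10).* Here $N$ is an integer with $N\ge m+2$. Put $\Theta_t=Y_t/y_t$ and $v_t=k^{-2}\sum_{j<t}1/y_j$.

Let $f(Y)$ be either $\log\operatorname{Tr}Y$ or $p(Y/\operatorname{Tr}Y)$ for a polynomial $p$. Then $f(cY)=f(Y)+\delta\log c$ for $c>0$, with $\delta=1$ in the first case and $\delta=0$ in the second.

We expand $f(Y_{t+1}/y_t)$ to second order about $\Theta_t$ using (14). The remainder is $O(\varepsilon_t^3)$, since $f$ is smooth near the compact set of positive semidefinite matrices of trace one. Lemma 3.2, (15) and (18) give

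$$f(Y_t)=\delta s_t+k^{-2}\sum_{j<t}\frac{\mathcal Lf(\Theta_j)}{y_j}+o(\log t),\tag{19}$$

where

$$\mathcal Lf(\Theta)=Nf'(\Theta)[I]+\tfrac12\mathbf E\,f''(\Theta)[R,R],\qquad R=\Gamma\Theta^{1/2}+\Theta^{1/2}\Gamma^T.$$

By the chain rule, for $U\in\mathbf R^{m\times N}$, the quantity $\mathcal Lf(UU^T)$ is half the Laplacian of $U\mapsto f(UU^T)$.

For $f=\log\operatorname{Tr}$, this gives $\mathcal Lf(\Theta_j)=mN-2$. Equations (18) and (19) then imply

$$v_t\sim\frac{1-\beta}{mN-2}\log t.\tag{20}$$

For $f(Y)=p(Y/\operatorname{Tr}Y)$, the left side of (19) is bounded. So the average of $\mathcal Lf(\Theta_j)$ with weights $1/y_j$ tends to zero.

On the unit sphere of $\mathbf R^{m\times N}$, the functions $p(UU^T)$ with $\deg p\le d$ form a finite-dimensional space. The operator $\mathcal L$ preserves this space and acts on it as half the spherical Laplacian. It is self-adjoint with the constants as its kernel, so its range consists of all mean-zero functions in the space. Polynomials are dense, so the weighted empirical law of $\Theta_j$ converges weakly, almost surely, to the law of $\Omega\Omega^T$ with $\Omega$ uniform on the sphere.

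A standard Gaussian $U$ has independent norm and direction. Since $\mathbf E(UU^T)^{-1}=I/(N-m-1)$ and $\mathbf E\|U\|_F^{-2}=1/(mN-2)$, we have

$$\mathbf E(\Omega\Omega^T)^{-1}=\frac{mN-2}{N-m-1}\,I.$$

For a unit vector $u$, the function $u^T\Theta^{-1}u$ is an increasing limit of the continuous functions $u^T(\Theta+\epsilon I)^{-1}u$. As $A_j=\Theta_j^{-1}/y_j$, weak convergence and (20) give

$$\liminf_{t\to\infty}\frac1{\log t}\sum_{j<t}u^TA_ju\ge\frac{k^2}{N-1}.$$

The sum of these lower bounds over any orthonormal basis equals the limit in (9). Hence each is a limit, and $\sum_{j<t}A_j/\log t\to k^2I/(N-1)$.

Finally, $K_j=A_j/k+O(a_j^2)$ and $\sum a_j^2<\infty$. Since $P_j^{(k)}=H^{-1}C^{1/2}K_jC^{-1/2}$, equation (10) follows. ∎

## Appendix B: One or two columns

Let $n\le2$ and fix $k\in(0,1]$. We take $K_t$ diagonal and treat each row $x_t$ of $D_t$ separately. Put $c_t=\min\{\|x_t\|/k,\,k/16\}$ and use the gain $c_t\|x_t\|/(1+c_t\|x_t\|)$. Then

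$$x_{t+1}=\frac{x_t-c_t\|x_t\|z_t}{1+c_t\|x_t\|}.$$

In particular, $\|x_{t+1}\|\le16/k+\|z_t\|$, as needed in Section 3.3.

Let $\zeta_t$ be the complex number whose real and imaginary parts are the components of $z_t$ along and across $x_t$. If $n=1$, use an independent $N(0,1)$ variable as the imaginary part. With $\ell_t=\log(1+c_t\|x_t\|)\ge kc_t^2/2$, we have

$$\log\|x_{t+1}\|\le\log\|x_t\|-\ell_t+\log|1-c_t\zeta_t|.$$

For a uniform angle $\vartheta$, the Fourier series of $\log|1-\rho e^{i\vartheta}|$ shows that its mean is $\log_+\rho\le\rho^3$. Its mean square is

$$(\log_+\rho)^2+\tfrac12\sum_{j\ge1}j^{-2}\min\{\rho,1/\rho\}^{2j}\le\rho^2.$$

Hence $\log|1-c_t\zeta_t|$ has conditional mean at most $4c_t^3\le\ell_t/2$, and conditional second moment at most $2c_t^2\le4\ell_t/k$. With $L_t=\sum_{j<t}\ell_j$, fact (F2) gives

$$\log\|x_t\|\le-\tfrac12L_t+o(L_t)+O(1).$$

If $L_t$ stays bounded, then $x_t\to0$ and $\ell_t\sim\|x_t\|^2/k$, so the row has finite cost.

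Otherwise, the last display gives $x_t\to0$, and the row cost $I_t=\sum_{j<t}\|x_j\|^2$ satisfies $I_t\sim kL_t$. Thus $I_{t+1}-I_t\le e^{-I_t/(2k)}$ for all large $t$. The increments of $e^{I_t/(2k)}$ are then bounded, so $I_T\le2k\log T+O(1)$.

Summing over the rows gives $\limsup J_T/\log T\le2mk$ almost surely. This can be made arbitrarily small by the choice of $k$. ∎
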